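# Scalar responses in the Manifold-Index Model: efficient learning of Morse links and a sharp computational barrier for general links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Manifold-Index Model of Wu and Maggioni, the predictors fill a tube around an unknown $m$-dimensional manifold $\mathcal M\subset\mathbb R^D$, and the regression function is $f\circ\Pi_{\mathcal M}$. Their estimator needs enough response components for the gradients to span the tangent spaces, and they ask what can be achieved with one. We answer this under their conditions on the predictors, for connected $\mathcal M$ and large $D$. If the scalar link has a bounded number of critical points, all nondegenerate, a polynomial-time estimator has squared prediction error $O((\log n/n)^{4/(m+4)})$ once $n$ exceeds a polynomial in $D$. It also recovers the manifold and its tangent spaces at rate $n^{-\kappa}$, for every $\kappa<\min\{1/2,2/(m+2)\}$. Without the condition on critical points, the least squared error attainable with time and sample size polynomial in $D$ is $D^{-5+o(1)}$ in reach units, assuming that continuous learning with errors is hard. Both results come from a resonance: centered normal displacements determine the manifold except for oscillations at one wavelength.

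## 1 Introduction

Consider the estimation of a function $F$ from $n$ independent pairs
$$(X_i,Y_i)\in\mathbb R^D\times\mathbb R,\qquad Y_i=F(X_i)+\zeta_i .$$
If $F$ is only known to have a Lipschitz gradient, the optimal squared error is of order $n^{-4/(D+4)}$ (Stone, 1982). A structural model removes this curse of dimensionality if it replaces $D$ in the exponent by an intrinsic dimension, and if the improved rate is reached with sample size and running time polynomial in $D$. We study when this happens for a scalar function of the nearest point on an unknown manifold.

### 1.1 The model

Let $\mathcal M\subset\mathbb R^D$ be a closed $m$-dimensional submanifold of reach at least one, with nearest-point projection $\Pi_{\mathcal M}$. The Manifold-Index Model (Wu and Maggioni, 2026b) is
$$X=Q+Z,\qquad Q=\Pi_{\mathcal M}X,\qquad F(X)=f(Q).$$
The normal displacement $Z$ has length at most $c<1$. Given $Q$, it is centered and has standard deviation of order $\sigma\asymp D^{-1/2}$ in each normal direction. Its law is otherwise unknown and may vary with $Q$.

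Wu and Maggioni attain the rate $n^{-4/(m+4)}$ in polynomial time for links $f:\mathcal M\to\mathbb R^p$ whose differential has rank $m$ outside a finite set. As they observe, their hypotheses in effect require $p>m$. They ask whether comparable guarantees hold for a scalar response, without inverse regression, and with unbounded noise. They also show that exhaustive least squares attains the rate for every smooth link, and ask whether a polynomial-time estimator can do so.

### 1.2 Main result

**Theorem (informal).** *Let the response be scalar with sub-Gaussian noise, and let $D$ be large.*

1. *If $f$ has a bounded number of critical points, all nondegenerate, then for $n\ge\operatorname{poly}(D)$ a polynomial-time estimator attains the $m$-dimensional prediction rate. It recovers $\mathcal M$ and its tangent spaces uniformly at rate $n^{-\kappa}$, for any $\kappa<\min\{1/2,2/(m+2)\}$.*
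2. *For arbitrary smooth links, squared error $O(D^{-5})$ is attainable with time and sample size polynomial in $D$. If continuous learning with errors is hard, error $D^{-5-\epsilon}$ is not attainable for any $\epsilon>0$.*

Theorems 3.4 and 3.5 are the precise statements.

### 1.3 Contributions

(i) *One response recovers all $m$ tangent directions.* At each point a scalar response reveals only its gradient direction. We obtain the others by a global argument, which uses the convergence of gradient lines to finitely many points.

(ii) *A faster tangent rate.* The exponent exceeds the exponent $2/(m+4)$ previously obtained with vector responses. The proof covers that setting too (Remark A.6), without the response-packet condition or the bound on the noise.

(iii) *The limit of efficient learning.* The upper and lower bounds in part 2 match in their exponent. In particular, the bound for exhaustive least squares cannot be attained in polynomial time, even with centered, nearly Gaussian normal displacements.

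### 1.4 Context and related work

**Nonlinear index models.** Kereta, Klock and Naumova (2021) and Wu and Maggioni (2026a) treat curves with monotone or coarsely monotone links. Shen et al. (2025) bound the risk of empirical risk minimization over transformers, without a training algorithm. Kokot et al. (2026) propose a recursion on local gradient outer products for scalar responses; see Wu and Maggioni (2026b, Section 1.4) for a discussion of its guarantees and their dependence on $D$. Saidi and Kuchibhotla (2026) allow general predictor laws, with rates that depend on $D$.

**Manifold estimation.** Genovese et al. (2012) assume uniform normal noise, and Aizenbud and Sober (2021) assume uniform sampling of a thin tube. Aamari and Levrard (2019) and Puchkin and Spokoiny (2022) allow centered noise whose size tends to zero. Our warm start uses the principal-component reduction of Fefferman et al. (2019) and the zero-set construction of Fefferman et al. (2018).

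The condition $\mathbb E[Z\mid Q]=0$ says that $\mathcal M$ is a principal manifold in the sense of Hastie and Stuetzle (1989). Duchamp and Stuetzle (1996) showed that a planar law can have many oscillating principal curves. Our hard instances are high-dimensional versions of this phenomenon.

**Computational lower bounds.** Continuous learning with errors (CLWE) was introduced by Bruna et al. (2021), who also used rejection sampling to transform its samples. Gupte, Vafa and Vaikuntanathan (2022) derive its hardness from that of ordinary LWE. Song, Zadik and Bruna (2021) and Li, Zadik and Zampetakis (2024) deduce that periodic single-index models with Gaussian predictors are hard to learn. In our setting the predictors are centered on a closed manifold and already reveal it to accuracy $\sigma^3$. The secret must therefore be hidden below that scale, in normal spaces that rotate along the manifold.

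### 1.5 Organization and notation

Section 2 explains the mechanism, and Section 3 gives the assumptions, the estimator and the results. Appendix A proves the upper bounds and Appendix B the lower bound.

We write $P_q$ for the projector onto $T_q\mathcal M$, $P_q^\perp=I-P_q$, and $S_z$ for the shape operator in the normal direction $z$. Thus $\|S_z\|\le|z|$. Geodesic distance is $d_{\mathcal M}$, and $\operatorname{osc}_Bu$ is the diameter of $u(B)$. Matrices and derivatives carry operator norms. Constants denoted by $C$ or implicit in $O(\cdot)$ never depend on $n$, $D$ or $\sigma$.

## 2 The core idea: resonance and transport

This section is an informal guide. Take $\mathcal M$ flat, $Q$ uniform and $\operatorname{Cov}(Z)=\sigma^2I$. Let a candidate manifold be the graph of a small normal field $u$, and let $\widehat Q$ be the projection of $X$ onto it. To first order,
$$\widehat Q=Q+u(Q)+Du(Q)^{\mathsf T}Z .$$

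### 2.1 Centering gives a Helmholtz equation

For a smooth test function $T$, this expansion gives
$$\mathbb E\,T(\widehat Q)(X-\widehat Q)\approx-\int T\,(u+\sigma^2\Delta u).$$
If the residuals of the candidate are centered, then $u+\sigma^2\Delta u\approx0$. This excludes errors of wavelength much longer or much shorter than $\sigma$. It leaves the resonant waves of frequency $1/\sigma$, whose amplitude can be of order $\sigma^3$ on a $C^3$ manifold.

### 2.2 The response gives a transport equation

The true displacement is also locally uncorrelated with $Y$. For the candidate, the local covariance of $Y$ and $X-\widehat Q$ is approximately $-\sigma^2Du\,\nabla f$. If it vanishes, $u$ is constant along gradient lines of $f$.

Every gradient line converges to a critical point. If there are finitely many, $u$ takes finitely many values, and by continuity it is locally constant. A resonant wave is not locally constant, so the two equations together force $u=0$.

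On a curved manifold the transport equation has errors as large as $u$ itself. We absorb them by asking for an accuracy proportional to $e^{-\lambda f}$, with $\lambda$ a large constant.

### 2.3 What remains for a general link

A resonant wave moves base points by about $\sigma^3$. Regression on the displacement corrects this to first order. With curvature $1/\sigma$ for the link, an error of $(\sigma^3)^2/\sigma=\sigma^5$ remains. A link that oscillates just below the scale $\sigma^3$ turns the recovery of this remainder into a CLWE problem. The squared error at the barrier is therefore $\sigma^{10}\asymp D^{-5}$.

## 3 Assumptions and main results

### 3.1 Assumptions

Fix $m\ge1$, $0<c<1$ and $C_0\ge1$.

**(H1) Geometry.** $\mathcal M$ is a compact connected $C^3$ submanifold of dimension $m$ without boundary, with reach at least $1$ and volume at most $C_0$. Over each tangent ball of radius $1/5$ it is locally the graph of a map whose derivatives of order at most three are bounded by $C_0$.

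**(H2) Predictors.** The base point $Q$ has a density $\pi$ with values in $[1/C_0,C_0]$ and Lipschitz constant at most $C_0/\sigma$. The law $\mu_q$ of $Z$ given $Q=q$ is centered and supported in the normal ball of radius $c$. For unit normals $e$,
$$\mathbb E_{\mu_q}\langle e,Z\rangle^2\ge\sigma^2,\qquad \mathbb E_{\mu_q}\langle e,Z\rangle^4\le C_0\sigma^4 .$$
For $d_{\mathcal M}(q,q')\le\sigma/8$, identify the two normal spaces by the polar factor of the orthogonal projection between them. Then $|\log(d\mu_{q'}/d\mu_q)|\le C_0\,d_{\mathcal M}(q,q')/\sigma$.

**(H3) Link and noise.** $Y=f(Q)+\zeta$, where $\mathbb E[\zeta\mid X]=0$ and $\mathbb E[e^{\zeta^2/C_0^2}\mid X]\le2$. The link satisfies $|f|\le C_0$ and $|\nabla f|\le1$, and $\nabla f$ has Lipschitz constant at most $C_0/\ell$ for some $\ell\in[\sigma,1]$.

**(H4) Morse condition.** The zero set $\Sigma$ of $\nabla f$ has at most $C_0$ points, and
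$$|\nabla f(q)|\ge C_0^{-1}\min\{1,\ d_{\mathcal M}(q,\Sigma)/\ell\}.$$

For a connected manifold with bounded volume in reach units, (H1) and (H2) follow from assumptions (A1) and (A2) of Wu and Maggioni (2026b). Their smoothness condition on the link is the case $\ell=\sigma$ of (H3). Condition (H4) is their rank condition with the $m$-th singular value replaced by the first. Any fixed Morse function satisfies (H3) and (H4) after scaling, with $\ell=1$ and a suitable $C_0$.

The upper bounds require $\sigma\le\sigma_0$ for a constant $\sigma_0$. Since (H2) implies $\sigma^2(D-m)\le1$, this holds whenever $D$ is large. The estimator knows $m,c,C_0,\sigma$ and $\ell$.

### 3.2 Choice of scales

Put $\kappa_m=\min\{1/2,2/(m+2)\}$, and fix $2/(m+4)<\kappa<\kappa_m$. Choose $\kappa'>\kappa$ and $0<\alpha\le1/4$ with
$$(1+2\alpha)\kappa'<\kappa_m. \tag{3.1}$$
Four further constants are chosen in this order: a small $\rho$, a large $\lambda$, a small $\varepsilon$ and a small $\sigma_0$. In the analysis of Phases 1 and 2, $C$ is independent of these four and of $\ell$, while $C_\rho$ may depend on $\rho$. Set
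$$b=n^{-1/(m+2)},\qquad K=\rho^{-6},\qquad\delta_\star=K\sigma^3 .$$
To an accuracy $\delta$ we attach the radius $r=\rho\max\{\delta,\delta_\star\}^{1/3}$. For $\delta\le\delta_\star$ we also put $s=(\delta/\delta_\star)^{1/2}$ and
$$h_-=K\sigma^2s^{1+2\alpha},\qquad h_Y=\max\{K\sigma^2s,\ \sigma^{1+1/\alpha}\},\qquad \eta(h)=\frac\delta h+K\sigma^2s^{2\alpha}. \tag{3.2}$$

### 3.3 The estimator

Half of the sample is reserved for Phase 3. The rest is divided into $O(\log n)$ equal folds, and each operation below uses a fresh fold.

**Phase 1: warm start.** Appendix A.1 constructs a smooth reference manifold $\mathcal N$, a finite-dimensional convex set $\mathcal G$ of normal fields on $\mathcal N$ with $C^3$ norm at most $C$, and a starting field $g_{\rm in}\in\mathcal G$. A field $g$ represents the image of the map $\Phi_g(t)=t+g(t)$. Let $Q_g(x)$ be the nearest point to $x$ on this image. We measure errors near $t\in\mathcal N$ by
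$$\|g\|_t=\sup|g|+\sigma\sup\|Dg\|+\sigma^{1+\alpha}[Dg]_\alpha ,$$
where the suprema and the Hölder seminorm are taken on the chart ball of radius $\sigma$ about $t$. Let $\mathcal A$ be a $b^2$-net of $\mathcal N$.

**Phase 2: refinement.** Let $\varphi\ge0$ be a smooth radial function on $\mathbb R^m$ of integral one, supported where $1/2\le|\tau|\le1$. Let $\chi$ be the radial solution of
$$\Delta\chi=2^m\varphi(2\,\cdot)-\varphi$$
that vanishes outside the unit ball. It exists because the right side is radial with integral zero. Regard both as radial functions on $\mathbb R^D$. A *test* with center $y$ and scale $h$ is a function $T(x)=h^{-m}T_0((x-y)/h)$, where $T_0$ is $\varphi$, $\chi$, or $\langle e,\cdot\rangle\varphi$ for a unit vector $e$.

At step $k$, write $\widehat Q=Q_{g_k}(X)$ and linearize the projection:
$$L_g=\widehat Q+\frac{d}{da}\Big|_{a=0}Q_{g_k+a(g-g_k)}(X).$$
The linearization of $T(Q_g)(X-Q_g)$ is the following affine function of $g$:
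$$\Psi_T(g)=T(\widehat Q)(X-L_g)+DT(\widehat Q)[L_g-\widehat Q]\,(X-\widehat Q).$$

For $t\in\mathcal A$, put $\delta=\delta_k(t)$, defined below, and center all tests at $y=\Phi_{g_k}(t)$. Let $\mathbb P_k$ denote the average over the current fold. Let $\bar Y$ be the mean response among its observations with $|\widehat Q-y|\le h$. Consider these convex constraints on $g$, for all $t\in\mathcal A$.

- **(C0)** $\|g-g_k\|_t\le2\delta$.
- **(C1)** $|\mathbb P_k\Psi_T(g)|\le\rho\delta$ for the $\varphi$-test of scale $r$.
- **(C2)** $|\mathbb P_k\Psi_T(g)|\le C_1\eta(h)\sigma\delta/h$ for all tests of dyadic scale $h\in[h_-,\sigma]$.
- **(C3)** $|\mathbb P_k(Y-\bar Y)\Psi_T(g)|\le C_1\eta(h)\sigma\delta$ for the $\varphi$-tests of dyadic scale $h\in[h_Y,\sigma]$.
- **(C4)** $\|g-g_0\|_t\le\delta_\star/2$.

Here $C_1$ is a large constant independent of $\rho$.

Let $J$ be the least integer with $2^J\delta_\star\ge\varepsilon$, and put $g_{-J}=g_{\rm in}$. The *coarse steps* $k=-J,\dots,-1$ use $\delta_k=2^{-k}\delta_\star$. They take for $g_{k+1}$ any element of $\mathcal G$ satisfying (C0) and (C1).

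Next let $\hat f(t)$ be the mean response among observations with $|Q_{g_0}(X)-\Phi_{g_0}(t)|\le\sigma$, clipped to $[-C_0,C_0]$. The *fine steps* $k=0,\dots,k_*-1$ impose (C0)–(C4) with
$$\delta_k(t)=\delta_\star\min\bigl\{1,\ 2^{-k}e^{\lambda(C_0-\hat f(t))}\bigr\}. \tag{3.3}$$
Here $k_*$ is the largest integer with $2^{-k_*}\delta_\star\ge n^{-\kappa'}$. The manifold estimate is $\widehat{\mathcal M}=\Phi_{g_{k_*}}(\mathcal N)$.

**Phase 3: prediction.** We project the remaining predictors onto $\widehat{\mathcal M}$, fit a piecewise affine function by least squares, and clip it to $[-C_0,C_0]$. For general links we omit the fine steps and add regressors built from the displacement (Appendix A.5). If any step fails, the output is zero.

### 3.4 Results

The three propositions assume (H1), (H2), $\sigma\le\sigma_0$ and $n\ge\sigma^{-C_\kappa}$, for a sufficiently large constant $C_\kappa$.

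**Proposition 3.1 (Phase 1).** *With probability at least $1-n^{-2}$, the following hold. The charts of $\mathcal N$ have derivatives of each fixed order bounded by constants. There is a normal field $g_*$ such that $\Phi_*=\Phi_{g_*}$ is a diffeomorphism onto $\mathcal M$, with $C^3$ bounds on $\Phi_*$ and its inverse. The tangent projectors at $t$ and $\Phi_*(t)$ differ by at most $1/2$. Some $g^\circ\in\mathcal G$ satisfies $\|g^\circ-g_*\|_{C^i}\le Cb^{3-i}$ for $i\le3$. Finally, $\|g_{\rm in}-g_*\|_t\le\varepsilon$ for all $t$.*

**Proposition 3.2 (Phase 2: coarse steps).** *With probability at least $1-1/(2n)$, $\|g_0-g_*\|_t\le\delta_\star/10$ for all $t\in\mathcal A$.*

**Proposition 3.3 (Phase 2: fine steps).** *If (H3) and (H4) also hold, then with probability at least $1-1/n$, $\|g_k-g_*\|_t\le\delta_k(t)$ for all $t\in\mathcal A$ and $0\le k\le k_*$.*

**Theorem 3.4 (Morse links).** *For each $\kappa<\kappa_m$ there are $\sigma_0,C_\kappa,C$, depending only on $m,c,C_0,\kappa$, with the following property. Assume (H1)–(H4), $\sigma\le\sigma_0$ and $n\ge\sigma^{-C_\kappa}$. The estimator is constructed and evaluated in time polynomial in $n$ and $D$, and*
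$$\mathbb E|\widehat F(X)-F(X)|^2\le C\,\ell^{-2m/(m+4)}\Bigl(\frac{\log n}n\Bigr)^{4/(m+4)} .$$
*Let $\widehat P(x)$ be the tangent projector of $\widehat{\mathcal M}$ at the nearest point to $x$. With probability at least $1-1/n$,*
$$d_{\rm Haus}(\widehat{\mathcal M},\mathcal M)+\sup_{\operatorname{dist}(x,\mathcal M)\le c}\|\widehat P(x)-P_{\Pi_{\mathcal M}x}\|\le n^{-\kappa}.$$

Up to the logarithm, the prediction rate is that of $m$-dimensional regression on a known manifold. For $\ell=1$, the ambient dimension enters only through the sample threshold and the running time.

The lower bound rests on the following standard assumption.

**(CLWE)** Let $w$ be a uniform unit vector in $\mathbb R^{2d}$. Consider independent samples
$$(y,\ d\langle y,w\rangle+e\bmod1),\qquad y\sim N(0,I_{2d}),\quad e\sim N(0,d^{-2B}).$$
For every fixed $B$, no polynomial-time algorithm distinguishes these, with constant advantage, from samples whose last coordinate is uniform and independent of $y$.

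By Bruna et al. (2021, Corollary 3.2), a violation would give a polynomial-time quantum algorithm for the worst-case gap shortest vector problem with polynomial approximation factor.

**Theorem 3.5 (General links).**

*(a) Assume (H1)–(H3), $\sigma\le\sigma_0$ and $n\ge\sigma^{-C}$. A polynomial-time estimator satisfies $\mathbb E|\widehat F(X)-F(X)|^2\le C\sigma^{10}\le C'D^{-5}$.*

*(b) Assume (CLWE). Fix $m\ge1$, $0<c<1$, $\epsilon>0$ and a sufficiently large $C_0$. No estimator with sample size and running time polynomial in $D$ has risk at most $D^{-5-\epsilon}$, for all large $D$, on all models satisfying (H1)–(H3) with $\ell=\sigma\asymp D^{-1/2}$. This holds even when $Q$ is uniform, $\zeta$ is an independent standard Gaussian, and each $\mu_q$ is within a constant factor of an isotropic Gaussian truncated to the normal ball.*

In the response units of Wu and Maggioni, which divide the risk by $\sigma^2$, the barrier is $D^{-4}$.

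### 3.5 How the results fit together

The coarse steps use only the predictors and reach accuracy $\sigma^3$. No estimator using only polynomially many predictors can do better (Remark B.1). Theorem 3.5(a) predicts from this accuracy. The fine steps use (H4) to pass below it, which gives Theorem 3.4. Theorem 3.5(b) shows that some condition on the link is needed to improve the prediction error efficiently.

## 4 Discussion

Efficient learning in this model does not require the gradients of the response to span the tangent space at any point. A global condition on the gradient flow of one response suffices. For arbitrary links, exhaustive least squares reaches every inverse-polynomial error with polynomially many observations (Wu and Maggioni, 2026b, Appendix C), so the barrier at $D^{-5}$ is purely computational.

Our estimator solves large convex programs, and its cost is a higher polynomial than that of their estimator. We have not optimized $\sigma_0$ or the sample threshold. It would be interesting to determine how degenerate the critical set can be before the barrier appears.

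## Appendix A. Proof of Theorems 3.4 and 3.5(a)

By (H1) and (H2), $\mathcal M$ has diameter at most $C$, and a ball of radius $h\le C$ centered on $\mathcal M$ has $Q$-probability comparable to $h^m$. Recall that $D\le m+\sigma^{-2}$.

### A.1 Phase 1: proof of Proposition 3.1

**A point cloud.** Let $\hat\mu$ and $\widehat C$ be the empirical mean and covariance of one fold. By Hoeffding's inequality, they are within $\sigma^2$ of $\mathbb EX=\mathbb EQ$ and of $\operatorname{Cov}X=\operatorname{Cov}Q+\mathbb EZZ^{\mathsf T}$.

Let $R$ project onto the eigenvectors of $\widehat C$ with eigenvalue at least $\sigma$. Its rank is at most $C/\sigma$, so $\mathbb E|RZ|^2\le C\sigma$. For a unit vector $e$ with $Re=0$, we have $\operatorname{Var}\langle e,Q\rangle\le2\sigma$. If $|\langle e,q-\mathbb EQ\rangle|=a$ at some $q\in\mathcal M$, the ball of radius $a/2$ about $q$ contributes at least $a^{m+2}/C$ to this variance. Hence $a\le C\sigma^{1/(m+2)}$, and the denoised predictor $\widetilde X=\hat\mu+R(X-\hat\mu)$ satisfies
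$$\mathbb E|\widetilde X-Q|^2\le C\sigma^{2/(m+2)}.$$

Fix a small constant $\varepsilon_1$. In a second fold, call an observation good if $|\widetilde X-Q|\le\varepsilon_1$. With high probability, every ball of radius $\varepsilon_1$ centered on $\mathcal M$ contains a fraction at least $2p_1$ of the base points, where $p_1=\varepsilon_1^m/C$. For small $\sigma_0$, the fraction of bad observations is below $p_1$.

Keep each $\widetilde X_i$ that has a fraction at least $p_1$ of the denoised points within distance $4\varepsilon_1$. A kept point has a good neighbor, and the good observations based in any one such ball are all kept. The resulting cloud $\mathcal C$ is therefore within Hausdorff distance $5\varepsilon_1$ of $\mathcal M$.

**The reference manifold.** Fix a small $r_0$ depending only on $m$ and $C_0$, and take $\varepsilon_1\le r_0^2$. Let $\{y_j\}$ be a maximal $r_0$-separated subset of $\mathcal C$. Let $P_j$ be the leading rank-$m$ eigenprojector of
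$$\sum_{i:\,|y_i-y_j|\le10r_0}(y_i-y_j)(y_i-y_j)^{\mathsf T}.$$
This sum has a bounded number of terms. Its tangent block is at least $r_0^2I$, and its other blocks are $O(r_0^3)$. Thus $P_j$ is within $O(r_0)$ of the nearby tangent projectors.

Let $\psi_j$ be a smooth partition of unity on the $3r_0$-neighborhood of $\mathcal M$, formed from radial bumps of radius $6r_0$ about the $y_j$. Let $\bar P(x)$ be the leading rank-$m$ eigenprojector of $\sum_j\psi_j(x)P_j$. Define
$$G(x)=\bar P(x)^\perp\sum_j\psi_j(x)P_j^\perp(x-y_j),\qquad \mathcal N=\{x:\ G(x)=0,\ \operatorname{dist}(x,\mathcal C)\le r_0\}.$$

On the ball of radius $3r_0$ about $q\in\mathcal M$, the $i$-th derivative of $G(x)-P_q^\perp(x-q)$ is $O_i(r_0^{2-i})$. There $G=0$ is equivalent to $P_q^\perp G=0$. The contraction principle in the normal variable shows that $\mathcal N$ is locally a graph over $T_q\mathcal M$, with $i$-th derivative $O_i(r_0^{2-i})$.

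For small $r_0$, the same principle shows that each normal disc of $\mathcal N$ of radius $r_0/2$ meets $\mathcal M$ exactly once. This defines $\Phi_*$. The squared distance from $q$ is strongly convex on the local graph, so $\Phi_*$ has inverse $\Pi_{\mathcal N}|_{\mathcal M}$. The $C^3$ bounds follow from the implicit function theorem.

**The class and the starting field.** Take a smooth partition of unity on $\mathcal N$ at scale $b$, with bounded overlap. Use it to glue $\mathbb R^D$-valued quadratic polynomials in the local charts, and project the result onto the normal spaces of $\mathcal N$. Let $\mathcal G$ consist of these fields with coefficients and $C^3$ norm bounded by a large constant. The Taylor polynomials of $g_*$ give $g^\circ$.

Choose $g_{\rm in}\in\mathcal G$ with $|\Phi_{g_{\rm in}}(\Pi_{\mathcal N}y)-y|\le C\varepsilon_1$ for all $y\in\mathcal C$. The field $g^\circ$ qualifies. Every solution has $\|g_{\rm in}-g_*\|_t\le C(\varepsilon_1+\sigma)$, which is at most $\varepsilon$ for small $\varepsilon_1$ and $\sigma_0$. ∎

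### A.2 Tools

Fix a step $k$, condition on the earlier folds, and assume inductively that
$$\|g_k-g_*\|_t\le\delta_k(t)\qquad(t\in\mathcal A). \tag{A.1}$$
In fine steps, assume also that $|\hat f-f\circ\Phi_*|\le C\sigma$ on $\mathcal A$. This is verified after Lemma A.3. Then $\delta_k$ varies by a factor of at most two over distances $O(\sqrt\sigma)$.

Let $g\in\mathcal G$ satisfy (C0). On $\mathcal M$ define
$$v=(g-g_*)\circ\Phi_*^{-1},\qquad v_k=(g_k-g_*)\circ\Phi_*^{-1},\qquad u=P^\perp v .$$
Fix $t\in\mathcal A$ and put $\delta=\delta_k(t)$. Let $\theta=\delta^{2/3}$ in a coarse step, and $\theta=\delta/\sigma=K\sigma^2s^2$ in a fine step. In both cases $\sigma\theta\le\delta\le\theta$. Interpolation with the $C^3$ bound gives
$$|v|\le C\delta,\qquad\|Dv\|\le C\theta,\qquad\|D^2v\|\le C\theta^{1/2}. \tag{A.2}$$
These bounds are global in a coarse step. In a fine step they hold within distance $\sqrt\sigma$ of $\Phi_*(t)$, and there also $[Dv]_\alpha\le C\theta\sigma^{-\alpha}$. The same bounds hold for $v_k$ and $u$.

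We record two facts about $u$. If $N$ is the normal projector of $\mathcal N$ at the corresponding point, then $v=(I-NP)^{-1}Nu$. So bounds on $u$ in the supremum and scaled Hölder norms transfer to $v$. Also, differentiating $Pu=0$ shows that
$$P\,Du=-(DP)u\quad\text{is }O(\delta)\text{ and has Lipschitz constant }O(\theta). \tag{A.3}$$

For a tube point $x=q+z$, with $q$ in the region where (A.2) holds, put
$$U=\delta+|Dv^{\mathsf T}z|+|Dv_k^{\mathsf T}z|,\qquad W=\theta+\|\langle D^2v,z\rangle\|+\|\langle D^2v_k,z\rangle\|,$$
with derivatives evaluated at $q$. Each involves a bounded number of linear functionals of $z$. Hence (H2) gives
$$U\le C\theta,\qquad\|U\|_{L^4(\mu_q)}\le C\delta,\qquad\|W\|_{L^4(\mu_q)}\le C(\theta+\sigma\theta^{1/2}). \tag{A.4}$$

**Lemma A.1 (Expansion of the projection).** *The point $\widehat Q=Q_{g_k}(x)$ is well defined. With $\xi=(I-S_z)^{-1}Du(q)^{\mathsf T}z\in T_q\mathcal M$,*
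$$|\widehat Q-q|+|L_g-q|\le CU,\qquad |L_g-q-u(q)-\xi|\le CUW .$$

*Proof.* Let $q(\tau)$ be the graph chart at $q$, with $Dq(0)=E$, and put $\phi=q(\cdot)+v_k$. The reach inequality (Federer, 1959, Theorem 4.8) gives
$$|x-q'|^2\ge|z|^2+(1-c)|q'-q|^2\qquad(q'\in\mathcal M).$$
So every nearest point of the current manifold has parameter $|\tau|\le C\|v_k\|_\infty^{1/2}$, which is small. On that ball, the Hessian of $\frac12|x-\phi|^2$ is
$$H=D\phi^{\mathsf T}D\phi-\langle D^2\phi,x-\phi\rangle=I-S_z+O(W+|\tau|).$$
Since $W\le C\theta^{1/2}$, this is at least $(1-c)I/2$. The gradient at zero is $E^{\mathsf T}v_k-Dv_k^{\mathsf T}z+O(\theta\delta)$. The minimizer $\hat\tau$ is therefore unique, $|\hat\tau|\le CU\le CW$, and
$$\widehat Q=q+\Lambda v_k+O(UW),\qquad \Lambda w:=w+E(I-S_z)^{-1}(Dw^{\mathsf T}z-E^{\mathsf T}w)\big|_{\tau=0}.$$

With $w=v-v_k$, implicit differentiation gives
$$L_g-\widehat Q=w+D\phi\,H^{-1}\{Dw^{\mathsf T}(x-\widehat Q)-D\phi^{\mathsf T}w\}\big|_{\tau=\hat\tau}. \tag{A.5}$$
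By Taylor's formula, $Dw(\hat\tau)^{\mathsf T}(x-\widehat Q)=Dw(0)^{\mathsf T}z+O(UW)$ and $w(\hat\tau)=w(0)+O(UW)$. Also $D\phi(\hat\tau)=E+O(W)$. Thus (A.5) equals $\Lambda w+O(UW)$, and $L_g=q+\Lambda v+O(UW)$.

Finally, $Du^{\mathsf T}z=Dv^{\mathsf T}z-S_zE^{\mathsf T}v$, which gives $\Lambda v=u+\xi$. ∎

For functions $\omega$ and $T$ on $\mathcal M$, define
$$\mathcal E(\omega,T)=\int_{\mathcal M}\omega\,\bigl\{\mathbb E_{\mu_q}[\langle\xi,\nabla T\rangle Z]-T\bar u\bigr\}\pi,\qquad\bar u=u+\mathbb E_{\mu_q}\xi .$$
The first term in braces is $O(\sigma\delta|\nabla T|)$. Centering and $\|S_Z\|_{L^4}\le C\sigma$ give $\bar u=u+O(\sigma\delta)$.

In a graph chart with metric matrix $\mathsf g$, the first term contributes $\sigma^2\int\omega\sum_{i,j}A_{ij}\,\partial_iu\,\partial_jT\,d\tau$, where
$$A_{ij}=\sigma^{-2}\pi\sqrt{\det\mathsf g}\ \mathbb E_{\mu_q}\bigl[\bigl((\mathsf g-\langle D^2q,Z\rangle)^{-1}\bigr)_{ij}\,ZZ^{\mathsf T}\bigr].$$
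Put $\mathsf B=\sigma^{-2}\pi\operatorname{Cov}(\mu_q)$. For $|\tau|\le C\sigma$,
$$A_{ij}=\mathbf 1_{i=j}\mathsf B+O(\sigma),\qquad C^{-1}P^\perp\preceq\mathsf B\preceq CP^\perp,\qquad\operatorname{Lip}(A_{ij})\le C/\sigma. \tag{A.6}$$
The first two assertions follow by testing against unit vectors and using the moment bounds. For the third, move the base point by a distance $a\le\sigma/8$. The polar isometry is within $Ca$ of the identity, the inverse matrix changes by $O(a)$ uniformly in $Z$, and the density and fiber law change by a factor $1+O(a/\sigma)$.

**Lemma A.2 (Population moments).** *Let $T$ be a test of scale $h$ used at $t$. If $|\omega|\le M$ within distance $Ch$ of its center, then*
$$\bigl|\mathbb E\,\omega(Q)\Psi_T(g)-\mathcal E(\omega,T)\bigr|\le CM\delta\Bigl(1+\frac\sigma h\Bigr)\Bigl(\theta+\sigma\theta^{1/2}+\frac\delta h\Bigr).$$
*For $h=r$ this is at most $M\rho\delta/4$. For $h\in[h_-,\sigma]$ it is at most $CM\eta(h)\sigma\delta/h$.*

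*Proof.* All scales in use satisfy $h\ge\theta$. Lemma A.1, applied at each base point with its own local accuracy, shows that the integrands vanish unless $Q$ is within $Ch$ of the center. This event has probability $O(h^m)$. On it, Taylor's formula for $T$ shows that
$$\Psi_T(g)-T(Q)(Z-u-\xi)-DT(Q)[u+\xi]\,Z$$
has component in a unit direction $e$ at most
$$Ch^{-m}\bigl(1+|\langle e,Z\rangle|/h\bigr)\bigl(UW+U^2/h\bigr).$$
The terms $T(Q)Z$ and $DT(Q)[u]Z$ have conditional mean zero. Hölder's inequality and (A.4) give the first claim. The other two follow from the definitions of the scales, for small $\varepsilon$ and $\sigma_0$. ∎

**Lemma A.3 (Sampling).** *With probability at least $1-n^{-2}$, the following hold for all $t\in\mathcal A$ and all $g\in\mathcal G$ satisfying (C0). The averages in (C1) and (C2) are within $\sigma^4\delta^{1+\alpha}/h$ of their expectations. Those in (C3) are within $\sigma^4\delta^{1+\alpha}$ of their expectations, computed with $\bar Y$ held fixed. Moreover, $|\bar Y-f(\Phi_*(t))|\le Ch$.*

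*Proof.* Let $\mathsf L$ denote fixed powers of $\sigma^{-1}\log n$. We have $\delta\ge n^{-\kappa'}$ and $h\ge\sigma^2\delta^{1/2+\alpha}$. By (3.1), $h\ge b$ and $\theta\ge b^2$.

Let $\hat t\in\mathcal N$ be the parameter of $\widehat Q$. By (A.5), $\Psi_T(g)$ is an affine function of the value and first derivative of $g-g_k$ at $\hat t$. Its constant term is $O(h^{-m})$, its linear coefficients are $O(h^{-m-1})$, and all vanish outside an event of probability $O(h^m)$. By Bernstein's inequality, the constant term deviates by at most $\mathsf L(nh^m)^{-1/2}$.

Divide the relevant part of the chart into $O((h/b)^m)$ cubes of side $b$, and let $p_j$ be the probability that $\hat t$ lies in cube $j$. On each cube, the value and derivative of $g-g_k$ are within $Cb^2$ of affine functions. In coordinates rescaled to the unit cube, these have coefficients $O(\theta)$.

Apply Bernstein's inequality separately to the random multiplier of each such coefficient. These multipliers do not depend on $g$. The linear terms then deviate, uniformly in $g$, by at most
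$$\mathsf L\theta h^{-m-1}\sum_j\bigl(\sqrt{p_j/n}+1/n\bigr)+\mathsf Lb^2/h\le\mathsf L(\theta b+b^2)/h .$$
Here we used Cauchy–Schwarz, $\sum_jp_j\le Ch^m$ and $nb^m=b^{-2}$. Thus $h$ times the total deviation is at most
$$\mathsf L\bigl(h^{1-m/2}n^{-1/2}+\theta b+b^2\bigr).$$
By (3.1), this is at most $\mathsf Ln^{-\epsilon'}\delta^{1+\alpha}$ for a fixed $\epsilon'>0$. A large $C_\kappa$ absorbs $\mathsf L$. Tests are linear in the vector $e$, so the union bound involves polynomially many events.

The same argument applies to $Y\Psi_T(g)$, since $Y$ is conditionally sub-Gaussian. In (C3), the factor $1/h\le\sigma^{-1-1/\alpha}$ is absorbed in $\mathsf L$.

Finally, (A.4) and Markov's inequality show that the window defining $\bar Y$ has probability at least $h^m/C$. Its base points lie within $Ch$ of $\Phi_*(t)$. The bound on $\bar Y$ follows from concentration of the noise. ∎

The last paragraph uses only Lemma A.1. Applied to $g_0$ with $h=\sigma$ and the uniform accuracy $\delta_\star$, it proves $|\hat f-f\circ\Phi_*|\le C\sigma$.

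**Feasibility and its consequences.** By (3.1), $\|g^\circ-g_*\|_t\le Cb^{2-\alpha}$ is much smaller than $\delta$. So $g^\circ$ satisfies (C0), and also (C4) once Proposition 3.2 is known. For $g^\circ$ we have $|\mathcal E(\omega,T)|\le CMb^2/h$. Apply Lemmas A.2 and A.3 with $\omega=1$, and with $\omega=f-\bar Y$ and $M=Ch$. Since $\eta(h)\sigma\delta\ge\sigma^3\delta^{1+\alpha}$, the field $g^\circ$ satisfies (C1)–(C3) with slack when $C_1$ is large.

Conversely, let $g$ be any feasible field. Every $q\in\mathcal M$ is within $C\delta$ of a test center, where $\delta$ now denotes the accuracy at a net point nearest to $\Phi_*^{-1}(q)$. Constraint (C1) and $\sigma/r\le\rho$ give $|\int T\pi u|\le C\rho\delta$, while $\int T\pi\ge1/C$. Hence
$$|u(q)|\le C\rho\delta+\operatorname{osc}_{B_{\mathcal M}(q,2r)}u. \tag{A.7}$$
In fine steps, (C2) and (C3) give, for their respective tests,
$$|\mathcal E(1,T)|\le C\eta(h)\sigma\delta/h,\qquad|\mathcal E(f-f(q),T)|\le C\eta(h)\sigma\delta. \tag{A.8}$$
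In the second bound we used the first to replace $\bar Y$ by $f(q)$.

### A.3 Phase 2: proof of Proposition 3.2

In a coarse step, the oscillation in (A.7) is at most $C\theta r=C\rho\delta$. Since $\sigma\le\rho^2\delta^{1/3}$, (A.2) now gives
$$\|g_{k+1}-g_*\|_t\le C\bigl(\rho\delta+\sigma\delta^{2/3}+\sigma^2\delta^{1/3}\bigr)\le C\rho\delta\le\delta/20 .$$
This propagates (A.1). The last coarse step has $\delta=2\delta_\star$, which gives the claim. ∎

### A.4 Phase 2: proof of Proposition 3.3

Let $g$ be feasible in a fine step. The first lemma is a dyadic form of the classical interior Schauder estimate.

**Lemma A.4 (Short wavelengths).** *For every $t\in\mathcal A$,*
$$\|g-g_*\|_t\le C\rho^{(1-\alpha)/2}\delta+C\rho^{-(1+\alpha)/2}\sup_{B_{\mathcal M}(\Phi_*(t),C\sigma)}|u| .$$

*Proof.* Work in the graph chart at $\Phi_*(t)$, and fix $|\tau_0|\le C\sigma$. Write $\varphi_h=h^{-m}\varphi(\cdot/h)$, and similarly $\chi_h$. Put
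$$d_h=u*(\varphi_{h/2}-\varphi_h),\qquad I_h=\int Du(\tau)\,\nabla\chi_h(\tau-\tau_0)\,d\tau .$$
By the definition of $\chi$, $d_h(\tau_0)=-h^2I_h$.

Let $h\in[h_-,\sigma]$ be dyadic, and let $T$ be a $\chi$-test centered within $C\delta$ of $q(\tau_0)$. By (A.8),
$$\Bigl|\int\sum_{i,j}A_{ij}\,\partial_iu\,\partial_jT\Bigr|\le C\frac\theta\sigma\Bigl(1+\eta(h)\frac\sigma h\Bigr).$$
By (A.6), freezing $A_{ij}$ at $\tau_0$ costs $C\theta/\sigma$. Since $\int\partial_jT=0$, we may then replace $Du$ by $Du-Du(\tau_0)$, which is $O(\theta(h/\sigma)^\alpha)$ on the support.

Next replace $A_{ij}(\tau_0)$ by $\mathbf 1_{i=j}\mathsf B(\tau_0)$, and $T$ by $\chi_h(\cdot-\tau_0)$. The gradients of the two bumps differ by $O(\sigma h^{-m-1})$, because $\delta/h\le\sigma$ and the chart has slope $O(\sigma)$. These replacements cost $C\sigma\theta(h/\sigma)^\alpha/h$.

We have now bounded $\mathsf B(\tau_0)I_h$, and hence the normal component of $I_h$. By (A.3), $P(\tau_0)(Du-Du(\tau_0))=O(\theta h)$ on the support, so the tangential component is $O(\theta)$. Altogether,
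$$|d_h(\tau_0)|\le C\delta(h/\sigma)^{1+\alpha}\bigl\{(h/\sigma)^{1-\alpha}+\eta(h)(\sigma/h)^\alpha+\sigma\bigr\}.$$
By (3.2), $\eta(h)\le2\sigma s^{2\alpha}$ and $(\sigma/h)^\alpha\le\sigma^{-\alpha}s^{-2\alpha}$. So the middle term in braces is at most $2\sigma^{1-\alpha}$.

For $h<h_-$, the symmetry of $\varphi$ and (A.2) give $|d_h|\le Ch^2\theta^{1/2}$. Since $(1+2\alpha)(1-\alpha)\ge1$, this is at most $C_\rho\sigma^{1-\alpha}\delta(h/\sigma)^{1+\alpha}$.

Let $h_0$ be dyadic and comparable to $\sqrt\rho\,\sigma$. For small $\sigma_0$, we have shown that
$$|d_h|\le C\rho^{(1-\alpha)/2}\,\delta\,(h/\sigma)^{1+\alpha}\qquad\text{for all dyadic }h\le h_0 .$$
Now telescope:
$$u=u*\varphi_{h_0}*\varphi_{h_0}+\sum_{h\le h_0}d_h*(\varphi_{h/2}+\varphi_h).$$
The $i$-th derivative of the first term is at most $Ch_0^{-i}\sup|u|$. That of the term of scale $h$ is at most $Ch^{-i}\sup|d_h|$. Summing these bounds controls $u$ and $Du$. For an increment of $Du$ over a distance $a$, use $i=1$ when $h\le a$ and $i=2$ when $h>a$. This proves the bound for $u$, and hence for $v$. ∎

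**Lemma A.5 (Transport).** *If $\nu=|\nabla f(q)|\ge\rho\sigma/\ell$, then $|Du(q)\nabla f(q)|\le C_\rho\,\delta\,\nu^{1/2}$.*

*Proof.* Choose a dyadic $h\in[h_Y\nu^{-1/2},2h_Y\nu^{-1/2}]$. Since $h_Y\le K\sigma^2$ and $\rho\sigma\le\nu\le1$, we have $h_Y\le h\le\sigma$. Let $T$ be the $\varphi$-test of this scale centered within $C\delta$ of $q$. Put $V=\nabla f(q)$ and $l(x)=\langle V,x-q\rangle$. In the graph chart at $q$, the product rule gives
$$\mathcal E(1,lT)-\mathcal E(l,T)=\sigma^2\int T\sum_{i,j}A_{ij}\,\partial_iu\,V_j\,d\tau. \tag{A.9}$$

The function $lT$ is a combination of two tests with coefficients $O(h)$. So (A.8) bounds the first term by $C\eta(h)\sigma\delta$. On the support of $T$, $f-f(q)-l=O(h^2/\ell)$. So (A.8) bounds the second term by $C\sigma\delta(\eta(h)+h/\ell)$. Now $\delta/h_Y\le\sigma$ and $\sigma\le\sigma/\ell\le\nu/\rho$, whence
$$\eta(h)+h/\ell\le\sigma\nu^{1/2}+K\sigma^2+2K\sigma\nu^{-1/2}(\sigma/\ell)\le C_\rho\,\sigma\nu^{1/2}.$$
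The integral in (A.9) is therefore at most $C_\rho\delta\nu^{1/2}$.

On the support of $T$, the oscillation of $A_{ij}\partial_iu$ is at most
$$C\theta h/\sigma+C\min\{\theta^{1/2}h,\ \theta(h/\sigma)^\alpha\}\le C_\rho\,\delta\,\nu^{-1/2}.$$
Here the first entry of the minimum is used if $h_Y=K\sigma^2s$, and the second if $h_Y=\sigma^{1+1/\alpha}$. Freezing the integrand at $q$ thus costs $C_\rho\delta\nu^{1/2}$.

Since $\int T\,d\tau=1+O(\sigma)$, (A.6) gives
$$|\mathsf B\,Du(q)V|\le C_\rho\delta\nu^{1/2}+C\sigma\theta\nu\le C_\rho\delta\nu^{1/2}.$$
This bounds the normal component of $Du(q)V$, and (A.3) bounds the tangential one. ∎

**Following the gradient flow.** Put $\bar\delta(q)=2^{-k}\delta_\star e^{\lambda(C_0-f(q))}$. The local accuracy at $q$ is at most $2\bar\delta(q)$.

For a real number $a$, let $\mathsf d(a)=\operatorname{dist}(a,f(\Sigma))$. By (H3), $\mathsf d(f(q))\le C\,d_{\mathcal M}(q,\Sigma)^2/\ell$. Hence (H4) gives
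$$|\nabla f|\ge C^{-1}\min\bigl\{1,\ (\mathsf d(f)/\ell)^{1/2}\bigr\}. \tag{A.10}$$

Follow the ascending gradient line from $q\notin\Sigma$, parametrized by the value $a$ of $f$. Its length element is $da/|\nabla f|$. By (A.10) its length is finite, so it converges to a point $q_\infty\in\Sigma$. We bound the variation of $u$ on two parts of the line.

Where $|\nabla f|<\rho\sigma/\ell$, (A.10) forces $\mathsf d(a)\le C\rho^2\sigma^2/\ell$. By (A.10) again, this part has length at most $C\rho\sigma$. Since $\|Du\|\le C\bar\delta(q)/\sigma$ along the whole line, it contributes at most $C\rho\bar\delta(q)$.

On the rest, Lemma A.5 and (A.10) bound the contribution by
$$C_\rho\bar\delta(q)\int_{f(q)}^\infty e^{-\lambda(a-f(q))}\min\{1,\mathsf d(a)\}^{-3/4}\,da\le C_\rho\lambda^{-1/4}\bar\delta(q).$$
Choose $\lambda$ so that $C_\rho\lambda^{-1/4}\le\rho$. Then
$$\operatorname{dist}\bigl(u(q),u(\Sigma)\bigr)\le C\rho\bar\delta(q)\qquad\text{for every }q\in\mathcal M. \tag{A.11}$$

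**Contraction.** On $B_{\mathcal M}(q,2r)$, the function $\bar\delta$ varies by a factor of at most two. The image of this ball under $u$ is connected. By (A.11), it is covered by at most $C_0$ balls of radius $C\rho\bar\delta(q)$. Therefore
$$\operatorname{osc}_{B_{\mathcal M}(q,2r)}u\le C\rho\bar\delta(q). \tag{A.12}$$
By (A.7), $|u(q)|\le C\rho\bar\delta(q)$ everywhere. Lemma A.4 then gives
$$\|g-g_*\|_t\le C\rho^{(1-\alpha)/2}\,\bar\delta(\Phi_*(t))\le2^{-k-1}\delta_\star e^{\lambda(C_0-\hat f(t))}$$
for small $\rho$, because this $C$ does not depend on $\rho$ or $\lambda$. Constraint (C4) and Proposition 3.2 also give $\|g-g_*\|_t\le\delta_\star$. Together these are (A.1) at step $k+1$. A union bound over the $O(\log n)$ steps completes the proof. ∎

### A.5 Phase 3: prediction

We use Theorem 11.3 of Györfi et al. (2002). Suppose that $|F|\le C_0$ and that the conditional variance of $Y$ is bounded. Then least squares on $n/2$ observations over a linear space $\mathcal H$, clipped to $[-C_0,C_0]$, has risk at most
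$$C\,\frac{\dim\mathcal H\,\log n}{n}+8\inf_{G\in\mathcal H}\mathbb E|G(X)-F(X)|^2. \tag{A.13}$$
We apply this conditionally on the earlier folds. Their exceptional event adds $O(1/n)$. From here on, constants may depend on $\rho$ and $\lambda$. Partition $\mathcal N$ into $O(a^{-m})$ cells of diameter $O(a)$, and fix a chart for each cell.

**Proof of Theorem 3.4.** By Proposition 3.3, $\|g_{k_*}-g_*\|_t\le Cn^{-\kappa'}$ for all $t\in\mathcal A$. With Lemma A.1, this bounds the Hausdorff and tangent errors by $Cn^{-\kappa'}/\sigma\le n^{-\kappa}$.

Let $\hat t(x)\in\mathcal N$ be the parameter of $Q_{g_{k_*}}(x)$. Let $\mathcal H$ consist of the functions of $\hat t$ that are affine in the chart of each cell. The function $f\circ\Phi_*$ is within $Ca^2/\ell$ of such a function. By Lemma A.1 and (A.4),
$$\mathbb E|F(X)-f(\Phi_*(\hat t))|^2\le Cn^{-2\kappa'}.$$
Take $a=(\ell^2\log n/n)^{1/(m+4)}$ in (A.13), and use $2\kappa'>4/(m+4)$. ∎

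**Proof of Theorem 3.5(a).** Use $g_0$, for which we may take $\delta\asymp\sigma^3$ and $\theta\asymp\sigma^2$ everywhere. The proof of Lemma A.1 also applies to $g=g_*$. With $w=g_*-g_0$ and $\phi=\Phi_{g_0}$, it gives
$$Q-\Phi_*(\hat t)=D\phi\,H^{-1}\{Dw^{\mathsf T}(X-\widehat Q)-D\phi^{\mathsf T}w\}+O(UW).$$
The leading term does not depend on the chart, so we evaluate it in the chart of the cell containing $\hat t$. The matrix $H$ is then a known function of $X$. Expanding $f$ at $\Phi_*(\hat t)$ yields
$$F(X)=f(\Phi_*(\hat t))+\sum_{i,j}(H^{-1})_{ij}\bigl\{\langle\beta_{ij}(\hat t),X-\widehat Q\rangle+\beta'_{ij}(\hat t)\bigr\}+O(UW+U^2/\sigma),$$
where
$$\beta_{ij}=\langle\nabla f\circ\Phi_*,\partial_i\phi\rangle\,\partial_jw,\qquad\beta'_{ij}=-\langle\nabla f\circ\Phi_*,\partial_i\phi\rangle\langle\partial_j\phi,w\rangle .$$
By (A.4), the remainder has $L^2$ norm $O(\sigma^5)$. By (A.2) and (H3), the functions $f\circ\Phi_*$, $\beta_{ij}$ and $\beta'_{ij}$ have bounded Lipschitz constants.

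Take $a=\sigma^5$. On each cell, use the regressors $1$, $(H^{-1})_{ij}$, and the coordinates of $(H^{-1})_{ij}(X-\widehat Q)$. This space has dimension $O(D\sigma^{-5m})$ and approximates $F$ within $C\sigma^5$ in $L^2$. The claim follows from (A.13). ∎

### A.6 Computation and vector responses

Running time counts arithmetic operations, with $m$ fixed. The charts of $\mathcal N$ are computed by contraction over the planes $P_j$, and their derivatives by implicit differentiation. By the proof of Lemma A.1, a projection requires a search over a fixed net followed by a strongly convex minimization in $m$ variables.

Each feasibility problem has $O(Db^{-m})$ bounded variables. The constraints indexed by a unit vector $e$ are operator-norm constraints. Suprema over $\mathcal N$ can be evaluated to any inverse-polynomial accuracy on a net of polynomial size, because the basis functions have polynomially bounded fourth derivatives. The field $g^\circ$ satisfies every constraint with inverse-polynomial slack. The ellipsoid method therefore finds a feasible field in polynomial time, and the slack absorbs the numerical errors.

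**Remark A.6 (Vector responses).** Let $Y\in\mathbb R^p$, and suppose that $\langle e,Y\rangle$ satisfies (H3) with $\ell=\sigma$ for each unit $e$. Suppose that the $m$-th singular value of $Df$ is at least $C_0^{-1}\min\{1,d_{\mathcal M}(q,\Sigma)/\sigma\}$, where $|\Sigma|\le C_0$. This is the rank condition of Wu and Maggioni (2026b).

Take $\lambda=0$, and impose (C3) for every $\langle e,Y\rangle$. Lemma A.5 does not use (H4). Applied to each $\langle e,f\rangle$, it gives $\|Du\|\le C_\rho\delta$ at distance at least $C_0\rho\sigma$ from $\Sigma$. Integration along minimizing geodesics bounds the oscillation in (A.12) by $C_\rho\delta r+C\rho\delta\le C\rho\delta$. The rest of the proof is unchanged. Theorem 3.4 thus holds for $n\ge(p/\sigma)^{C_\kappa}$, with the prediction bound multiplied by $p$.

## Appendix B. Proof of Theorem 3.5(b)

The notation of this appendix is local. We construct many helices that are centered for essentially the same predictor law, and then simulate their responses from CLWE samples.

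Fix an integer $L>\max\{4,2/\epsilon\}$. For large $d$, put
$$k=d^L,\qquad D=\lfloor c^2k^2/16\rfloor,\qquad\beta=4\pi k^{-3},\qquad\omega=dk^3,\qquad A=k/\omega^2 .$$
Then $A^2=k^{-10-4/L}$, so $D^{-5-\epsilon}=o(A^2)$.

### B.1 Helices with a common predictor law

First let $m=1$. Write $\mathbb R^D=\mathbb C\times\mathbb C^d\times\mathbb R^{D-2-2d}$, and put $p(\varrho)=\exp\{-k^2(\varrho-2)^2/8\}$. Let $m_1$ and $m_2$ be the first two moments of $x_1$ under the density on $[1,3]\times\mathbb R$ proportional to
$$p\Bigl(\sqrt{x_1^2+\beta^2\eta_2^2}\Bigr)e^{-\eta_2^2/2}.$$
Then $m_1=2+O(k^{-2})$ and $m_2=4+O(k^{-2})$. Set
$$r=m_2/m_1,\qquad s=\sqrt{m_2}/k,\qquad a=\beta r/(ks).$$

Let $\mathsf P$ be the law of $X=(x,sy,sy')$, where the three components are independent, $x$ has density proportional to $p(|x|)$, and the real coordinates of $y$ and $y'$ are standard Gaussian. For a unit vector $w\in\mathbb C^d$, let $\mathcal M_w$ be the closed helix
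$$\gamma(t)=(re^{it},\ ae^{ikt}w,\ 0).$$
Since $a\asymp k^{-3}$, this curve is within $O(1/k)$ in $C^2$ of the circle of radius two, and its third derivative is bounded. It satisfies (H1).

**Centering.** Let $\eta=\eta_1+i\eta_2$ be the Hermitian product of $y$ with $w$, and write $x=x_1+ix_2$. The normal hyperplane at $\gamma(0)$ is $\{x_2=-\beta\eta_2\}$. On it, the Jacobian of tubular coordinates is proportional to
$$-\langle X,\gamma''(0)\rangle=rx_1+ak^2s\,\eta_1 .$$
Restrict the density of $\mathsf P$ to the part of this hyperplane where $1\le x_1\le3$. Under the restriction, $\eta_1$ is standard Gaussian and independent of $x_1$, which has moments $m_1$ and $m_2$. After weighting by the Jacobian, the means of $x_1$ and $s\eta_1$ are
$$\frac{m_2}{m_1}=r\qquad\text{and}\qquad\frac{ak^2s^2}{rm_1}=a .$$
All other means vanish by symmetry. The weighted mean is therefore exactly $\gamma(0)$.

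Let $R_t$ act by $e^{it}$ on the first factor, by $e^{ikt}$ on $\mathbb Cw$, and trivially on their orthogonal complement. It preserves $\mathsf P$ and moves the helix along itself. So the same computation holds at every $t$.

Since $s\sqrt D\le c/2+o(1)$, conditioning $\mathsf P$ on the tube of radius $c$ removes mass $e^{-\Omega(D)}$. It leaves a uniform base point and a conditional mean $\mathbb EZ$ of size $e^{-\Omega(D)}$. Multiply each fiber density by
$$1-\bigl\langle(\mathbb EZZ^{\mathsf T})^{-1}\mathbb EZ,\ z\bigr\rangle,$$
with the inverse taken on the normal space, and renormalize. The resulting law $\mathsf P_w$ has exactly centered fibers, and
$$\operatorname{TV}(\mathsf P_w,\mathsf P)\le e^{-\Omega(D)}. \tag{B.1}$$

**The remaining conditions.** We have $r-2=O(k^{-2})$, $s^{-2}-k^2/4=O(1)$, $a=O(k^{-3})$ and $\beta/s=O(k^{-2})$. Hence the fiber density on the normal ball is proportional to
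$$\exp\{-|z|^2/(2s^2)+G(z)\},$$
where $G$ has bounded Lipschitz constant. It is within a constant factor of the truncated Gaussian. This gives the moment bounds of (H2), with $\sigma$ a fixed multiple of $1/k\asymp D^{-1/2}$.

The polar isometry between the normal spaces at $0$ and $t$ differs from $R_t$ by $O(k|t|)$. Isometries preserve the radial term of the log density, so the log likelihood ratio in (H2) is $O(k|t|)$. Thus (H2) holds.

Take $f(\gamma(t))=A\cos\omega t$ and $\zeta\sim N(0,1)$. Since $A\omega^2=k$, (H3) holds with $\ell=\sigma$. Moreover $\mathbb EF(X)^2=A^2/2$.

For $m\ge2$, replace $m$ coordinates of $sy'$ by an independent vector with uniform direction and radius $2+sN(0,1)$. Replace $\mathcal M_w$ by its product with the sphere of radius two in $\mathbb R^m$. The sphere contributes one centered Gaussian normal coordinate, and the argument is otherwise the same.

**Remark B.1.** The manifolds $\mathcal M_w$ and $\mathcal M_{-w}$ are at Hausdorff distance of order $\sigma^3$. By (B.1), polynomially many predictors cannot distinguish them. The order of the accuracy in Proposition 3.2 is therefore optimal without responses.

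### B.2 Simulating the model

Fix a large integer $B$. We generate samples within total variation $O(d^{-B})$ of the model, without knowing $w$. By (B.1), we may work with $\mathsf P$ on the event
$$\Omega=\bigl\{\,\bigl||x|-2\bigr|\le k^{-1/2},\quad|y|^2\le8d,\quad|Y|\le d\,\bigr\},$$
whose complement has probability $e^{-\Omega(d)}$.

**The phase is almost linear.** Let $\vartheta=\arg x$. The parameter $t$ of the base point is the solution near $\vartheta$ of
$$|x|\sin(t-\vartheta)=\beta\operatorname{Im}(\eta e^{-ikt}).$$
Substitute $\eta=d\eta'$ and $t=\vartheta+\beta d\tau$. After division by $\beta d$, this is a smooth perturbation of the equation $2\tau=\operatorname{Im}(\eta'e^{-ik\vartheta})$. The perturbation is $O(k^{-1/2})$ in every $C^j$ norm on bounded sets. The implicit function theorem and $\omega\beta=4\pi d$ give
$$\omega t=\omega\vartheta+2\pi d\operatorname{Im}(\eta e^{-ik\vartheta})+\Theta_x(\eta/d), \tag{B.2}$$
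where $\|\Theta_x\|_{C^j}\le C_jd^2k^{-1/2}\le C_j$ on the disc of radius two.

**The likelihood is a short sum of waves.** Expand the Gaussian density of $Y$ given $t$ as
$$p_0(Y)\Bigl\{1+\sum_{j\ge1}a_j(Y)\cos j\omega t\Bigr\}.$$
Here $p_0$ is the marginal density of $Y$, which is symmetric. For $|Y|\le d$, the function $\psi\mapsto\exp(AY\cos\psi-A^2\cos^2\psi/2)$ is bounded on the strip $e^{|\operatorname{Im}\psi|}\le1/(Ad)$ and bounded below on the real line. Hence $|a_j(Y)|\le C(Ad)^j$. The terms with $j>B$ sum to $O(d^{-B})$.

For $j\le B$, multiply $e^{ij\Theta_x}$ by a fixed smooth cutoff that equals one on the unit disc and is supported in the disc of radius two. Expand the product in a Fourier series on $[-\pi,\pi]^2$. By (B.2), the coefficient of index $\nu\in\mathbb Z^2\subset\mathbb C$ decays faster than every power of $|\nu|$, uniformly in $x$ and $d$. Keep the indices with $|\nu|\le d$.

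On $\Omega$, the density of $(X,Y)$ with respect to $\mathsf P\otimes p_0$ is therefore
$$1+\operatorname{Re}\sum_{1\le j\le B,\ |\nu|\le d}c_{j\nu}(x,Y)\,e^{i\operatorname{Re}(\bar\xi_{j\nu}\eta)}+O(d^{-B}),\qquad\xi_{j\nu}=2\pi jd\,ie^{ik\vartheta}+\nu/d. \tag{B.3}$$
The total weight $M=\sum|c_{j\nu}|$ is $O(Ad)$, so $M\le1$. The coefficients do not depend on $w$, and two-dimensional quadrature computes them to the required accuracy in polynomial time. Each frequency has the form
$$\xi_{j\nu}=2\pi jd\,\varkappa e^{i\varsigma},\qquad|\varkappa-1|\le1/d .$$

**Rejection sampling.** Repeat the following until a sample is accepted.

1. Draw all coordinates of $X$ other than $y$ from $\mathsf P$. Draw $Y$ independently from $p_0$. Restart if $x$ or $Y$ violates $\Omega$.
2. Draw $(j,\nu)$ with probability $|c_{j\nu}|/M$, or arbitrarily if $M=0$.
3. Take a fresh CLWE sample $(y_0,z_0)$, with $y_0\in\mathbb R^{2d}=\mathbb C^d$. Put $y=e^{i\varsigma}y_0/\varkappa$.
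4. Let $R(y)=\varkappa^{-2d}e^{(\varkappa^2-1)|y|^2/2}$, which is at most a constant $C_2$ on $\Omega$. Accept with probability
$$\mathbf 1_\Omega\,\frac{R(y)}{2C_2}\bigl\{1+M\cos(2\pi jz_0+\arg c_{j\nu})\bigr\}.$$

The factor $R$ converts the law of $y$ to the standard Gaussian. If the samples have secret $w$, then
$$\operatorname{Re}(\bar\xi_{j\nu}\eta)=2\pi jd\,\langle y_0,w\rangle_{\mathbb R}=2\pi j(z_0-e)\pmod{2\pi},$$
and $\mathbb E|e|\le d^{-B}$. Averaging over $(j,\nu)$ shows that accepted samples have density proportional to (B.3), up to total variation $O(d^{-B})$.

If instead $z_0$ is uniform, the cosine averages to zero. The accepted $X$ and $Y$ are then independent, and $Y$ is symmetric. In both cases the acceptance probability is bounded below by a constant.

### B.3 The distinguisher

Suppose that an estimator has risk at most $D^{-5-\epsilon}=o(A^2)$ with polynomial resources. Run it on simulated samples, and clip its output $\widehat F$ to $[-A,A]$. Then average $Y\widehat F(X)$ over $\lceil dA^{-4}\rceil$ further simulated samples. Choose $B$ so that the total number of samples is $o(d^B)$.

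If the CLWE samples have a secret, the simulated data are within total variation $o(1)$ of data from the model. By Markov's inequality, $\|\widehat F-F\|_{L^2}\le A/10$ with probability $1-o(1)$. On that event,
$$\mathbb E\,Y\widehat F(X)\ge A^2/2-A^2/10 .$$
If the CLWE samples are uniform, this expectation is zero.

By Chebyshev's inequality, comparing the empirical average with $A^2/5$ distinguishes the two cases with probability $1-o(1)$. Since $D$ and $1/A$ are polynomial in $d$, the procedure takes polynomial time. This contradicts (CLWE). ∎
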